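# On the Number of Similarity Values in Case-Based Representation and Learning of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globig and Lange represent every indexed family with at most two cases per language, using a computable similarity measure with infinitely many values. Billhardt uses only two values, with no bound on the number of cases. We determine how far these results can be combined.

Three values always suffice for two cases. In contrast, every computable two-valued measure that represents the context-sensitive languages forces finite languages of every size to be stored in full. An oracle removes this obstacle exactly if its jump has PA degree relative to the halting problem.

For symmetric measures no finite number of values is enough. Every such measure, computable or not, needs $\Omega(n)$ positive cases for some language of at most $n$ strings, with a constant depending on the measure. If a symmetric measure may be chosen for the given $n$ and takes a fixed number $q\ge2$ of values on pairs of distinct strings, the optimal number of positive cases is $\Theta(n^{1/q})$.

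## 1 Introduction

A case-based classifier compares a new object with finitely many labelled examples and adopts the label of the most similar one. When one similarity measure has to serve a whole family of languages, two resources are involved:

- the number of cases stored for each language,
- the number of degrees of similarity that the measure distinguishes.

Each resource has been minimized separately. After a representability result for families with a decidable finiteness problem [10], Globig and Lange proved that one positive and at most one negative case suffice for every indexed family ([3], Theorem 8; see also [2] for representability). Their measure takes infinitely many values. They also report Billhardt's result [1] that the values 0 and 1 suffice if arbitrary finite case bases are allowed ([3], Lemma 7).

The two-case theorem was designed to remove a defect of their first construction, under which some finite languages are represented by listing all their elements. We ask whether this defect can still be removed when the measure has few values.

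**Arbitrary measures.** Three values give a computable two-case representation of every indexed family (Theorem 5). With two values the defect is unavoidable. For every computable two-valued measure representing the context-sensitive languages, there is an infinite set all of whose finite subsets must be listed in full (Theorem 7). Two values and two cases do suffice for the context-free languages, and we characterize the oracles with which they suffice for all indexed families (Corollary 9).

**Symmetric measures.** With finitely many values, already the finite languages need linearly many positive cases, regardless of computability (Theorem 11). If only languages of at most $n$ strings have to be represented, and $q\ge 2$ values are allowed on pairs of distinct strings, the optimal number of positive cases lies between $\frac12n^{1/q}$ and $(q+1)n^{1/q}$ (Corollary 14).

All these lower bounds hold however many negative cases are stored. Section 4 turns to learning. There we also show that strategies which never delete a case need infinitely many values to learn the finite and co-finite languages.

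Numbers of cases have also been studied for Boolean functions, both for measures designed for a class [4] and for the Euclidean distance [5]. On a finite domain, lower bounds can be obtained by counting case bases. This is impossible in our setting, since there are as many two-element case bases as languages in the family. We know of no earlier lower bound relating the size of case bases for languages to the number of similarity values.

## 2 Preliminaries

We use the model of [3]. Fix a finite alphabet $A$. We identify the set $A^+$ of non-empty strings with $\mathbb N=\{1,2,\dots\}$ through the length-lexicographic order. The length of $v$ is $|v|$. A language is a set $L\subseteq A^+$, and we call $L$ and $\overline L=A^+\setminus L$ its two *sides*. An *indexed family* is a sequence $L_1,L_2,\dots$ of non-empty languages with uniformly decidable membership.

The non-empty context-free languages and the non-empty context-sensitive languages form indexed families **CF** and **CS**. Every language decidable in linear space is context-sensitive, and every context-free language over one letter is regular (cf. [6]).

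A *measure* is any function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$. Computability is assumed only where stated. A measure is *$q$-valued* if its range has at most $q$ elements. It is *symmetric* if $\sigma(x,y)=\sigma(y,x)$ for all $x,y$. Its *off-diagonal values* are the numbers $\sigma(x,y)$ with $x\ne y$.

**Definition 1.** For finite $P,N\subseteq A^+$ let
$$L_{st}(P,N,\sigma)=\{v\mid \exists p\in P\ (\sigma(p,v)>0\ \wedge\ \forall c\in N\ \ \sigma(p,v)>\sigma(c,v))\}.$$
The pair $(P,N)$ is a *case base for $L$* if $P\subseteq L$, $N\subseteq\overline L$ and $L_{st}(P,N,\sigma)=L$. The measure $\sigma$ *represents* a family if every member has a case base. It does so *with two cases* if every member has a case base with $card(P)=1$ and $card(N)\le1$.

**Definition 2.** Let $pos_\sigma(n)$ be the least $k$ such that every non-empty language of at most $n$ strings has a case base with at most $k$ positive cases. If there is no such $k$, let $pos_\sigma(n)=\infty$.

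The function $pos_\sigma$ is non-decreasing and at least 1. If $\sigma$ represents the finite languages, then $pos_\sigma(n)\le n$.

We need two notions from recursion theory. As usual, $X'$ is the jump of $X$, and $\varphi_e^{\emptyset'}$ is the $e$-th partial function computable from the halting problem.

**Definition 3.** An infinite set $C$ is *cohesive* for a family if, for every member $L$, all but finitely many elements of $C$ lie on the same side of $L$.

We write $X'\gg\emptyset'$, and say that $X'$ has *PA degree relative to* $\emptyset'$, if $X'$ computes a total $\{0,1\}$-valued function $g$ such that $g(e)=\varphi^{\emptyset'}_e(e)$ whenever the latter is defined and belongs to $\{0,1\}$.

The condition holds for $X=\emptyset'$. It fails for computable $X$, since $1-g$ would then be one of the functions $\varphi_e^{\emptyset'}$.

**Theorem 4** (Jockusch and Stephan [7]; cf. [8], Section 2.1). *If $X'\gg\emptyset'$, then for every indexed family $X$ computes a set that is cohesive for it.*

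## 3 Case-Based Representability

### 3.1 Three Values and Two Values

We begin with the upper bound. The assignment of representatives in its proof is taken from the proof of Theorem 6 in [3].

**Theorem 5.** *Every indexed family is represented with two cases by a computable measure with values in $\{0,\frac12,1\}$.*

*Proof.* Let $B_1,B_2,\dots$ be a uniformly decidable list of the sides of all members of the family, in which every side occurs infinitely often. For $x=1,2,\dots$ let $r(x)$ be the least $i$ such that $x\in B_i$ and $i\ne r(y)$ for all $y<x$. Then $r$ is total, computable and injective. We call $x$ a *representative* of the side $B_{r(x)}$.

If $i$ is not in the range of $r$, then $r(x)<i$ for all $x\in B_i$, so $B_i$ is finite. Hence every infinite side has infinitely many representatives. Set
$$\sigma(x,v)=\begin{cases}1&\text{if }v\in B_{r(x)},\\ \frac12&\text{if }v\notin B_{r(x)}\text{ and }v>x,\\ 0&\text{otherwise.}\end{cases}$$
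Note that $\sigma(x,v)\ge\frac12$ whenever $v\ge x$. Let $L$ belong to the family.

- Case 1: $L$ is finite. Let $p=\min L$, and let $c>\max L$ be a representative of $\overline L$. For $v\in L$ we have $\sigma(p,v)\ge\frac12$ and $\sigma(c,v)=0$. For $v\notin L$ we have $\sigma(c,v)=1$. Thus $(\{p\},\{c\})$ is a case base for $L$.
- Case 2: $\overline L$ is finite. Let $p$ be a representative of $L$ above all elements of $\overline L$. Then $\sigma(p,v)>0$ iff $v\in L$, so $(\{p\},\emptyset)$ is a case base for $L$.
- Case 3: Both sides are infinite. Let $p$ and $c$ be representatives of $L$ and $\overline L$. Each has similarity 1 to its own side and at most $\frac12$ to the other. Thus $(\{p\},\{c\})$ is a case base for $L$. □

Now let $\sigma$ be two-valued. Let $S(x)$ be the set of all $v$ for which $\sigma(x,v)$ equals the largest value of $\sigma$, and put $S(F)=\bigcup_{x\in F}S(x)$. If $\emptyset\ne L\ne A^+$ and $(P,N)$ is a case base for $L$, then
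$$L=S(P)\setminus S(N).\tag{1}$$
For $N\neq\emptyset$ this is immediate from Definition 1. For $N=\emptyset$, the assumption on $L$ forces the two values to be zero and a positive number, and (1) follows again.

Call a set $Y$ *independent* if $y\notin S(x)$ for all distinct $x,y\in Y$. By (1), a finite independent set must be stored in full. The next lemma shows that, in the absence of infinite independent sets, a case base reveals an infinite side of its language.

**Lemma 6.** *Let $\sigma$ be a two-valued measure without an infinite independent set. Then there are disjoint non-empty finite sets $I,J$ and a finite set $D$ with the following property. If $I\subseteq L$, $J\subseteq\overline L$, and $(P,N)$ is a case base for $L$, then*

*(a) $N\not\subseteq D$ implies that $\overline L$ is infinite,*

*(b) $N\subseteq D$ implies that $L$ is infinite.*

*Proof.* Let $W=\{x\mid S(x)\text{ is finite}\}$. Every set has an inclusion-maximal independent subset, which is finite by assumption. Define, in this order:

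- $I_0$, a maximal independent subset of $W$,
- $D=W\cap S(I_0)$ and $E=I_0\cup S(D)$,
- $J_0$, a maximal independent subset of $W\setminus E$,
- $G=W\cap(E\cup S(J_0))$.

Since $S(F)$ is finite for every finite $F\subseteq W$, all these sets are finite, and so is $S(G)$. Choose $z\notin J_0\cup S(G)$ and $z'\notin I_0\cup\{z\}$. The sets $I=I_0\cup\{z\}$ and $J=J_0\cup\{z'\}$ are disjoint. Let $L,P,N$ be as in the statement. Then (1) applies.

(a) Take $c\in N\setminus D$. By (1), $S(c)\subseteq\overline L$. Hence $S(c)\cap I_0=\emptyset$, and also $c\notin I_0$. If $c$ belonged to $W$, the maximality of $I_0$ would give $c\in S(I_0)$, and so $c\in D$. Therefore $S(c)$ is infinite, and so is $\overline L$.

(b) Since $z\in L$, there is a $p\in P$ with $z\in S(p)$. By (1) and $N\subseteq D$,
$$S(p)\subseteq L\cup S(N)\subseteq L\cup E.$$
Hence $S(p)\cap J_0=\emptyset$, and also $p\notin J_0$. Suppose $p\in W$. Then either $p\in E$, or the maximality of $J_0$ gives $p\in S(J_0)$. In both cases $p\in G$, contrary to $z\notin S(G)$. Therefore $S(p)$ is infinite. As $E$ is finite, $L$ is infinite. □

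We apply the lemma to languages that encode limit computations. Sets of this kind are familiar from the study of cohesiveness (cf. [7]).

**Theorem 7.** *Let $\sigma$ be a computable two-valued measure that represents **CS**. Then there is an infinite set $Y$ such that every case base $(P,N)$ for a non-empty finite $F\subseteq Y$ satisfies $P=F$. In particular, $pos_\sigma(n)=n$ for all $n$.*

*The same holds if $\sigma$ is computable from an oracle $X$ for which $X'\gg\emptyset'$ fails.*

*Proof.* Let $X$ compute $\sigma$. By (1), any infinite independent set can serve as $Y$. Suppose there is none, and fix $I,J,D$ as in Lemma 6. We derive $X'\gg\emptyset'$, which proves both assertions.

Let $f(e,s)=1$ if the $e$-th oracle machine on input $e$ outputs 1 within $s$ steps, using as oracle the part of $\emptyset'$ enumerated in $s$ steps. Otherwise let $f(e,s)=0$. Then $f$ is computable, and $\lim_s f(e,s)=\varphi_e^{\emptyset'}(e)$ whenever the latter is defined and belongs to $\{0,1\}$.

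Define a language $R_e$ as follows. On input $v$, run for $|v|$ steps a machine that successively computes $f(e,1),f(e,2),\dots$. Accept iff some value has been completed and the last completed value is 1. Put
$$K_e=(R_e\cup I)\setminus J .$$
For fixed $e$, the language $K_e$ is non-empty and decidable in linear space. It therefore has a case base.

Membership in $K_e$ is decidable uniformly in $e$. Thus the statement that $(P,N)$ is a case base for $K_e$ is $\Pi^0_1$ relative to $X$, uniformly in $e,P,N$. Using $X'$, we can find a case base $(P_e,N_e)$ for $K_e$. Let $g(e)=1$ if $N_e\subseteq D$, and $g(e)=0$ otherwise. Since $I,J,D$ are fixed finite sets, $g$ is a total $X'$-computable function.

If $\varphi_e^{\emptyset'}(e)=1$, then $K_e$ is co-finite, and Lemma 6(a) gives $g(e)=1$. If $\varphi_e^{\emptyset'}(e)=0$, then $K_e$ is finite, and Lemma 6(b) gives $g(e)=0$. Hence $X'\gg\emptyset'$. □

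So the number of values in Theorem 5 is optimal, and no bound on the size of case bases can be added to Billhardt's result. The obstacle disappears once a cohesive set is available.

**Theorem 8.** *Let $C$ be cohesive for an indexed family. Then the family is represented with two cases by a $C$-computable measure with values in $\{0,1\}$.*

*Proof.* Let $C=\{c_1<c_2<\cdots\}$, and let $\pi:\mathbb N\to\mathbb N$ be a computable function taking every value infinitely often. Let $B_i$ be the side of $L_{\pi(i)}$ that contains $c_i$. Put
$$S(c_i)=B_i\cup\{c_l\mid l\ge i\},\qquad S(x)=A^+\ \text{ for }x\notin C,$$
and let $\sigma(x,\cdot)$ be the characteristic function of $S(x)$.

Let $L=L_j$. Choose $i$ with $\pi(i)=j$ so large that $c_i,c_{i+1},\dots$ all lie on one side of $L$. Then $S(c_i)=B_i$. If $B_i=L$, the pair $(\{c_i\},\emptyset)$ is a case base for $L$.

Otherwise $S(c_i)=\overline L$, and it remains to find $p\in L$ with $L\subseteq S(p)$. If $L\not\subseteq C$, take any $p\in L\setminus C$. If $L\subseteq C$, take $p=\min L$. Then $(\{p\},\{c_i\})$ is a case base for $L$. □

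**Corollary 9.** *The family **CF** is represented with two cases by a computable two-valued measure. Moreover, for every oracle $X$ the following are equivalent:*

*(a) $X'\gg\emptyset'$.*

*(b) Every indexed family is represented with two cases by an $X$-computable two-valued measure.*

*(c) Some $X$-computable two-valued measure $\sigma$ represents **CS** and satisfies $pos_\sigma(n)<n$ for some $n$.*

*Proof.* Let $a\in A$. For context-free $L$, the set $\{m\mid a^m\in L\}$ is ultimately periodic. Hence the computable set $\{a^{m!}\mid m\in\mathbb N\}$ is cohesive for **CF**, and Theorem 8 applies.

Theorems 4 and 8 show that (a) implies (b). Taking $n=2$ shows that (b) implies (c). By Theorem 7, (c) implies (a). □

### 3.2 Symmetric Measures

The measures constructed so far need not be symmetric. Under symmetry, lower bounds appear already for the finite languages and need no assumption on computability. In particular, the lower bounds below apply to nearest neighbor classification in any metric on $A^+$ with finitely many distances.

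For a symmetric $\sigma$, let $U$ be the set of all $x$ such that $\sigma(x,v)>0$ for infinitely many $v$.

**Lemma 10.** *Let $\sigma$ be symmetric.*

*(a) If $U$ is finite, then $pos_\sigma(n)\ge n$ for all $n$.*

*(b) Let $(P,N)$ be a case base for a non-empty finite $F\subseteq U$. Then there is a $c\in U\setminus F$ such that every $v\in F$ satisfies $\sigma(c,v)<\sigma(p,v)$ for some $p\in P$.*

*Proof.* (a) We can successively choose distinct $x_1,x_2,\dots\notin U$ with $\sigma(x_i,x_j)=0$ for $i<j$. By symmetry this holds for all $i\ne j$. Hence $\{x_1,\dots,x_n\}$ needs $n$ positive cases.

(b) The set $P\subseteq U$ is non-empty. If $N\cap U$ were empty, infinitely many strings would have positive similarity to a positive case and similarity 0 to all negative cases. They would all belong to $F$. Thus there is a $c\in N\cap U$, and it has the required property by Definition 1. □

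**Theorem 11.** *For every symmetric measure $\sigma$ with finitely many off-diagonal values there is an $\varepsilon>0$ such that $pos_\sigma(n)\ge\varepsilon n$ for all $n$.*

*Proof.* By Lemma 10(a) we may assume that $U$ is infinite. Let $V$ be the set of off-diagonal values and $t^*=\max V$.

For a sequence $(t_1,\dots,t_r)$ over $V$, an *$m$-configuration* consists of pairwise disjoint $m$-element sets $H_1,\dots,H_r\subseteq U$ such that, for distinct $x\in H_i$ and $y\in H_j$,
$$\sigma(x,y)\le t_i\ \text{ if }i=j,\qquad \sigma(x,y)<t_i\ \text{ if }i<j.$$
Call the sequence *feasible* if it has an $m$-configuration for every $m$. The one-term sequence $(t^*)$ is feasible, and every subsequence of a feasible sequence is feasible.

Starting from the empty sequence, let $t_{r+1}$ be the least $t\in V$ for which $(t_1,\dots,t_r,t)$ is feasible. Stop if there is no such $t$.

*Claim 1: The resulting sequence is non-decreasing and finite.*

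The subsequence $(t_1,\dots,t_{r-1},t_{r+1})$ is feasible, so $t_r\le t_{r+1}$ by the choice of $t_r$.

If the sequence were infinite, there would be an $r\geq 0$ and a $t$ with $t_{r+1}=t_{r+2}=\dots=t$. Given $m\ge2$, take an $m$-configuration for $(t_1,\dots,t_{r+m})$. Form a set $H$ by choosing one element from each of $H_{r+1},\dots,H_{r+m}$. Distinct elements of $H$ have similarity below $t$. So $V$ has a largest element $t'$ below $t$, and $H_1,\dots,H_r,H$ is an $m$-configuration for $(t_1,\dots,t_r,t')$. As $m$ was arbitrary, this sequence is feasible, contrary to the choice of $t_{r+1}$. This proves Claim 1.

Let $(t_1,\dots,t_r)$ be the complete sequence, so $r\ge1$. There is an $M$ such that $(t_1,\dots,t_r,t^*)$ has no $M$-configuration.

*Claim 2: $pos_\sigma(rm+M)>m/M-1$ for every $m$.*

Let $k=pos_\sigma(rm+M)$ and suppose $m-Mk\ge M$. Take an $m$-configuration $H_1,\dots,H_r$ for $(t_1,\dots,t_r)$, and let $G_0$ be its union. Since the sequence is non-decreasing,
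$$\sigma(u,v)\le t_i\quad\text{for all }v\in H_i\text{ and }u\in G_0\setminus\{v\}.\tag{2}$$
We construct sets $G_0\supseteq G_1\supseteq\dots\supseteq G_M$ and distinct strings $c_1,\dots,c_M\in U$ such that, for every $l\le M$,

- $card(G_0\setminus G_l)\le lk$ and $c_1,\dots,c_l\notin G_l$,
- $\sigma(c_s,v)<t_i$ for all $s\le l$, $i\le r$ and $v\in G_l\cap H_i$.

Assume this has been done for some $l<M$. The language $F=G_l\cup\{c_1,\dots,c_l\}\subseteq U$ is non-empty and has at most $rm+M$ elements. Take a case base $(P,N)$ for $F$ with $card(P)\le k$. Let $c_{l+1}\notin F$ be given by Lemma 10(b), and put $G_{l+1}=G_l\setminus P$.

For $v\in G_{l+1}\cap H_i$ there is a $p\in P\subseteq F\setminus\{v\}$ with $\sigma(c_{l+1},v)<\sigma(p,v)$. By (2) and the induction hypothesis, $\sigma(p,v)\le t_i$. So both conditions hold for $l+1$.

Each set $G_M\cap H_i$ has at least $m-Mk\ge M$ elements. Take $M$ elements from each, and add $\{c_1,\dots,c_M\}$ as a last set. This is an $M$-configuration for $(t_1,\dots,t_r,t^*)$, a contradiction. This proves Claim 2.

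The numbers $r$ and $M$ depend only on $\sigma$. Since $pos_\sigma$ is non-decreasing and at least 1, the theorem follows. □

Because $\varepsilon$ depends on the measure, Theorem 11 says little about a measure designed for one particular $n$. The next bound is uniform.

**Theorem 12.** *If $\sigma$ is symmetric and has at most $q$ off-diagonal values, then $pos_\sigma(n)\ge\frac12n^{1/q}$ for all $n$.*

*Proof.* We may assume that $U$ is infinite and that $k=pos_\sigma(n)$ is finite. For $x\neq y$ put $w(x,y)=(2k)^{-i}$ if $\sigma(x,y)$ is the $i$-th largest off-diagonal value. For finite $F$ let
$$\Phi(F)=card(F)-\sum_{x,y\in F,\ x<y}w(x,y).$$
On the subsets of $U$ with at most $n+1$ elements, $\Phi$ takes finitely many values. Among those subsets that maximize $\Phi$, choose an $F$ of largest cardinality. It is non-empty, since singletons have value 1. Deleting an element cannot increase $\Phi$, so
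$$\sum_{y\in F\setminus\{x\}}w(x,y)\le1\quad\text{for every }x\in F.\tag{3}$$

Suppose $card(F)\le n$. Take a case base $(P,N)$ for $F$ with $card(P)\le k$, and let $c$ be given by Lemma 10(b). For $v\in P$ we have $w(c,v)\le1/(2k)$. For $v\in F\setminus P$ there is a $p\in P$ with $w(c,v)\le w(p,v)/(2k)$. By (3),
$$\sum_{v\in F}w(c,v)\ \le\ \frac{k}{2k}+\frac1{2k}\sum_{p\in P}\ \sum_{v\in F\setminus P}w(p,v)\ \le\ 1 .$$
Hence $\Phi(F\cup\{c\})\ge\Phi(F)$, contrary to the choice of $F$.

Therefore $card(F)=n+1$. Every weight is at least $(2k)^{-q}$, so (3) yields $n\le(2k)^q$. □

One construction shows that both lower bounds are essentially sharp. Its rule (ii), which keeps one element for each way of branching off a given word, is the idea behind prefix routing tables [9].

**Theorem 13.** *Let $q,b\ge2$ be integers. There is a computable symmetric measure with at most $q$ off-diagonal values under which every non-empty finite language $F$ has a case base $(P,N)$ with*
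$$card(P)\le\frac{2\,card(F)}{b^{q-1}}+(q-1)(b-1),\qquad card(N)=b^{q-1}.$$

*Proof.* Put $h=q-1$. Let $F_1,F_2,\dots$ be a canonical enumeration of the non-empty finite languages. With $N_0=\emptyset$, let the *block* $N_j$ consist of the first $b^h$ strings above $\max(F_j\cup N_{j-1})$. The blocks $N_1,N_2,\dots$ are pairwise disjoint, and $F_j$ can meet only blocks $N_i$ with $i<j$.

Every string receives a *color* in $\{1,\dots,b\}^h$. Strings outside all blocks have color $(1,\dots,1)$. Recursively, all strings in $N_j$ receive the first color $\gamma_j$ that occurs least often in $F_j$, possibly not at all. Let $\ell(x,y)\in\{0,\dots,h\}$ be the length of the longest common prefix of the colors of $x$ and $y$.

The set $P_j\subseteq F_j$ consists of the following strings:

(i) all elements of $F_j$ of color $\gamma_j$;

(ii) for each $i$ with $0\le i<h$ and each digit $d$ other than the $(i+1)$-st digit of $\gamma_j$, the least element of $F_j$, if any, whose color begins with the first $i$ digits of $\gamma_j$ followed by $d$;

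(iii) the least element of every block contained in $F_j$.

Rules (i) and (iii) each contribute at most $card(F_j)/b^h$ strings, and rule (ii) contributes at most $h(b-1)$. This gives the stated size.

Call an unordered pair *lowered* if it has the form $\{c,v\}$ with $c\in N_j$ and $v\in F_j\setminus P_j$ for some $j$. Here $c$ is the larger element. Set
$$\sigma(x,y)=\begin{cases}1&\text{if }x=y,\\ \ell(x,y)/q&\text{if }\{x,y\}\text{ is lowered},\\ h/q&\text{otherwise.}\end{cases}$$
This measure is computable and symmetric, and its off-diagonal values lie in $\{0,1/q,\dots,h/q\}$. Moreover, $\sigma(x,y)\ge\ell(x,y)/q$ for all $x,y$. We check that $(P_j,N_j)$ classifies every $v$ according to $F_j$.

- Case 1: $v\in P_j\cup N_j$. The value 1 occurs only on the diagonal, so $v$ receives its own label.
- Case 2: $v\in F_j\setminus P_j$. By (i), the color of $v$ differs from $\gamma_j$. Let $i<h$ be the length of their longest common prefix. Then $\sigma(c,v)=i/q$ for all $c\in N_j$. By (ii), some $p\in P_j$ has $\ell(p,v)\ge i+1$. Hence $\sigma(p,v)\ge(i+1)/q$, and $v$ is accepted.
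- Case 3: $v\notin F_j\cup N_j$. Suppose $\{c,v\}$ is lowered for every $c\in N_j$. As $v\notin F_j$, the string $v$ is the larger element of each such pair. So $v$ lies in a block $N_m$, and $N_j\subseteq F_m\setminus P_m$. This contradicts (iii). Thus some $c\in N_j$ has $\sigma(c,v)=h/q$. No positive case exceeds this value, and $v$ is rejected. □

**Corollary 14.**

*(a) Let $q,n\ge2$. The minimum of $pos_\sigma(n)$ over all symmetric measures with at most $q$ off-diagonal values lies between $\frac12n^{1/q}$ and $(q+1)n^{1/q}$. For $q=2$, the optimal total number of cases is $\Theta(\sqrt n)$ as well.*

*(b) For every $\varepsilon\in(0,1)$ there is a computable symmetric three-valued measure under which every non-empty finite language $F$ has a case base with at most $\varepsilon\,card(F)+O(1/\varepsilon)$ cases in total.*

*Proof.* The lower bound in (a) is Theorem 12. For the upper bounds, apply Theorem 13 with $b=\lceil n^{1/q}\rceil$ in (a), and with $q=2$ and $b=\lceil2/\varepsilon\rceil$ in (b). □

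By (b), the constant in Theorem 11 must depend on the measure, even for three values. By (a), a symmetric measure needs $\Omega(\log n)$ values to represent all non-empty languages of at most $n$ strings with a constant number of cases. Without symmetry, two values and two cases suffice for all non-empty finite languages (Corollary 9).

## 4 Case-Based Learnability

We recall the learning model of [3]. An *informant* for $L$ is a sequence of correctly labelled strings in which every string occurs. A *case selection strategy* computes, from each initial segment, a set of cases occurring in that segment. It *learns* a family under $\sigma$ if, on every informant for every member $L$, its outputs converge to a case base for $L$. A strategy is *monotone* if it never deletes a case. This is the type **MO-RA** of [3].

**Corollary 15.** *Every indexed family can be learned from informant under a computable three-valued measure by a strategy whose case bases have at most two elements. If a strategy learns **CS** under a computable two-valued measure, then for every $n$ there is an $n$-element language all of whose strings are in its final case base.*

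*Proof.* Use the measure of Theorem 5, and fix an effective enumeration of all pairs $(P,N)$ with $card(P)=1$ and $card(N)\le1$. Among the finitely many such pairs made up of presented cases, output the first that classifies all presented strings correctly. If there is none, output the empty set. The first case base for the target in the enumeration eventually becomes available, and each earlier pair is either never available or eventually refuted.

The second assertion follows from Theorem 7, since a learnable family is represented. □

According to Theorem 19 of [3], monotone strategies learn every indexed family from informant under the infinite-valued measure constructed there. That measure cannot be replaced by a finite-valued one. The proof uses the standard device of alternating between finite and co-finite targets.

**Theorem 16.** *Under a measure with finitely many values, no monotone strategy learns the family of all non-empty finite and all co-finite languages from informant.*

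*Proof.* Let $\sigma$ be $q$-valued, and fix a string $v$. For a pair $(P,N)$ let $\alpha=\max_{p\in P}\sigma(p,v)$ and $\beta=\max_{c\in N}\sigma(c,v)$, where an empty maximum is 0. Then $v$ is accepted iff $\alpha>\beta$. When cases are only added, neither number decreases, and each change in the classification of $v$ strictly increases one of them. Hence there are at most $2q$ changes.

Suppose a monotone strategy learns the family. Every consistently labelled finite sequence extends to an informant for a non-empty finite language, and also to one for a co-finite language. We can therefore extend a sequence repeatedly until the strategy has produced $2q+2$ outputs that describe finite and co-finite languages alternately. Every sufficiently large $v$ then changes its classification at least $2q+1$ times, a contradiction. □

## 5 Conclusion

The two-case theorem of Globig and Lange survives a reduction to three similarity values. With two values it fails as badly as possible for the context-sensitive languages, unless the measure computes information whose jump has PA degree relative to $\emptyset'$. Under symmetry it fails for every finite number of values, already for the finite languages.

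Two questions remain open. First, for $q\ge3$, Corollary 14 determines the order of the number of positive cases only. For the total number of cases our bounds are $\Omega(n^{1/q})$ and $O(\sqrt n)$. Second, a computable cohesive set is sufficient for a computable representation with two values and two cases. We do not have a characterization of the indexed families that admit such a representation.

## References

1. H. Billhardt. On case-based representability of classes of formal languages. Diploma thesis, HTWK Leipzig, 1994. Cited as reported in [3].
2. C. Globig, K. P. Jantke, S. Lange, and Y. Sakakibara. On case-based learnability of languages. *New Generation Computing*, 15(1), 1997.
3. C. Globig and S. Lange. On case-based representability and learnability of languages. In *Proc. AII/ALT'94*, volume 872 of *LNAI*. Springer-Verlag, 1994.
4. C. Globig and S. Lange. Case-based representability of classes of Boolean functions. In *Proc. ECAI'96*, pages 117–121, 1996.
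5. P. Hajnal, Z. Liu, and G. Turán. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.
6. J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
7. C. Jockusch and F. Stephan. A cohesive set which is not high. *Mathematical Logic Quarterly*, 39:515–530, 1993.
8. L. Patey. The weakness of being cohesive, thin or free in reverse mathematics. arXiv:1502.03709, 2015.
9. C. G. Plaxton, R. Rajaraman, and A. W. Richa. Accessing nearby copies of replicated objects in a distributed environment. In *Proc. SPAA'97*, pages 311–320, 1997.
10. Y. Sakakibara, K. P. Jantke, and S. Lange. Learning languages by collecting cases and tuning parameters. In *Proc. AII/ALT'94*, volume 872 of *LNAI*. Springer-Verlag, 1994.
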